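# Inflated AMAGOLD: Quadratically Longer Amortization for Exact Stochastic Gradient MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

AMAGOLD makes stochastic gradient Hamiltonian Monte Carlo exact by running one Metropolis-Hastings (M-H) test after every $T$ minibatch steps of size $\epsilon$. Its published guarantee compares its spectral gap with that of the full-batch chain, and gives a constant ratio only for $T=O(\epsilon^{-1})$. We extend this range to $T=O(\epsilon^{-2})$ for gradient noise with a bounded fourth moment, and we prove that this order is optimal. The result holds for AMAGOLD itself when the energy is bounded on its domain. It holds for every target once the injected noise is inflated by a factor close to one. Some such change is necessary, because we show that the published bound is false as stated. With inflation, and under only the original variance assumption, we also prove a bound whose exponent is half of the published one and whose leading constant is sharp.

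## 1 Introduction

Bayesian inference on large datasets often relies on stochastic gradient Markov chain Monte Carlo (SG-MCMC), which replaces full gradients by minibatch estimates (Welling and Teh, 2011; Chen et al., 2014). At a fixed step size these methods are biased. Zhang, Cooper and De Sa (2020a) remove the bias with AMAGOLD, which accepts or rejects a whole trajectory of $T$ steps at once. The test needs a pass over the data, so the benefit depends on how large $T$ can be before the chain slows down.

Their Theorem 2 addresses this question. Let $\gamma$ and $\bar\gamma$ be the spectral gaps of the minibatch and full-batch chains. Let $\sigma^2$ be the momentum variance, $\beta$ the friction and $V^2$ a bound on the gradient variance. The theorem asserts that, after a small rescaling of $\sigma$ and $\beta$,

$$\frac{\gamma}{\bar\gamma}\ge \exp\left(-\kappa-2\sqrt\kappa\right),\qquad \kappa=\frac{\epsilon TV^2}{4\sigma^2\beta}.\tag{1}$$

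This bound does not improve when a trajectory of fixed length $\epsilon T$ is simulated with smaller steps. At $T=\epsilon^{-2}$ it is exponentially small in $1/\epsilon$.

In this paper, we show that the cost of minibatching is governed by $\epsilon^2T$. To cover all targets we use *Inflated AMAGOLD*, which multiplies the variance of the injected noise by a constant $c\ge1$. Table 1 compares the guarantees.

| Result | Noise assumption | Bound on $\log(\bar\gamma/\gamma)$ | Admissible $T$ |
|---|---|---|---|
| Zhang et al. (2020a), as claimed | covariance | $\kappa+2\sqrt\kappa$ | $O(\epsilon^{-1})$ |
| Theorem 1 | covariance | $\kappa/2+\sqrt\kappa$ | $O(\epsilon^{-1})$ |
| Theorem 2, Corollary 1 | fourth moment | $o(1)$ when $\epsilon^2T\to0$ | $O(\epsilon^{-2})$, optimal |

*Table 1: Guarantees as $\epsilon\to0$. The last row assumes that $\bar\gamma$ stays bounded away from zero.*

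We make four contributions:

- We show that (1) fails on a one-dimensional Gaussian, and that no other choice of $(\epsilon,\sigma,\beta)$ repairs it (Proposition 1).
- We prove that Inflated AMAGOLD achieves the square root of the right side of (1), for all targets and all hyperparameters (Theorem 1).
- We prove a non-asymptotic bound that is second order in the step size and needs no convexity or gradient Lipschitz assumption (Theorem 2). This is our main result.
- We show that the threshold $T\asymp\epsilon^{-2}$ and the term $\kappa/2$ are both optimal (Theorem 3 and Proposition 2).

## 2 Related Work

The closest work is Zhang et al. (2020a). We take from it the comparison of trajectory densities through Jensen's inequality and Dirichlet forms. We also take the idea of changing the chain by a factor near one to absorb error terms. Garriga-Alonso and Fortuin (2021) extend the deferred test to another integrator and to time-symmetric schedules, and establish its correctness. Riou-Durand and Vogrinc (2022) and Bou-Rabee (2026) analyze adjusted kinetic Langevin samplers with exact gradients. We know of no earlier correction or improvement of (1).

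Relative gap bounds also exist for subsampling inside the M-H test (Zhang et al., 2020b), and Yuan and Wang (2024) sharpen them. The latter allow minibatch proposals, but the chains they compare against keep the minibatch proposal. Chen et al. (2026) obtain high-accuracy log-concave sampling from stochastic queries with a different algorithm.

For unadjusted samplers, injected Gaussian noise is known to hide centered gradient noise to second order. Das, Nagaraj and Raj (2023) show this through the conditional mean of the gradient noise and through KL bounds between trajectories. Paulin and Whalley (2026a,b) prove Wasserstein bias bounds and show that a second moment alone does not give the full gain. Our Lemma 3 rests on the same phenomenon. Closeness of proposals is not enough here, however, because the M-H test sees the individual minibatches. In Proposition 1 the gradient variance tends to zero and the gap still collapses.

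To discard rare trajectories we use an argument akin to the restriction lemmas of Rudolf and Sprungk (2018) and Kim and Rao (2026). Our warm-start bound is a weak Poincaré comparison in the sense of Andrieu et al. (2022).

## 3 Preliminaries

The target is $\pi\propto e^{-U}\mathbf 1_\Theta$, where $U:\mathbb R^d\to\mathbb R$ is differentiable. Minibatch energies $\tilde U_t$ are drawn i.i.d., and we write $N(\theta)=\nabla\tilde U(\theta)-\nabla U(\theta)$. As in Zhang et al. (2020a), we assume throughout that, for some $V>0$ and all $\theta\in\mathbb R^d$,

$$\mathbf E N(\theta)=0,\qquad \mathbf E\,N(\theta)N(\theta)^{\top}\preceq \tfrac{V^2}{d}I.\tag{2}$$

We use their parameters $h=\epsilon^2\sigma^{-2}>0$ and $b=\epsilon\beta>0$, and their rescaling $v=\epsilon\sigma^{-2}r$ of the momentum $r$.

**Algorithm 1** (one iteration of reversible AMAGOLD from $\theta$)

1. Draw $v_0\sim\mathcal N(0,hI)$ and set $\theta_1=\theta+v_0/2$.
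2. Draw $\eta_1,\dots,\eta_T\sim\mathcal N(0,4hbI)$ and $\tilde U_1,\dots,\tilde U_T$, all independently.
3. For $t=1,\dots,T$, set $v_t=\big((1-b)v_{t-1}-h\nabla\tilde U_t(\theta_t)+\eta_t\big)/(1+b)$ and, if $t<T$, set $\theta_{t+1}=\theta_t+v_t$.
4. Set $\theta^*=\theta_T+v_T/2$ and $\rho=\frac12\sum_t\nabla\tilde U_t(\theta_t)\cdot(v_{t-1}+v_t)$.
5. Set $\log a=U(\theta)-U(\theta^*)+\rho$. If $\theta^*\in\Theta$, move there with probability $\min(1,a)$.

The *full-batch chain* is Algorithm 1 with $\tilde U_t=U$. A $\pi$-reversible kernel $G$ has Dirichlet form $\mathcal E(f)=\langle f,(I-G)f\rangle_\pi$ and spectral gap $\gamma=\inf_f\mathcal E(f)/\mathrm{Var}_\pi f$. Bars denote the full-batch chain, run with the same $(h,b,T)$ unless we say otherwise. We put

$$n=Td,\qquad \tau=\frac{\epsilon V^2}{4\sigma^2\beta d},\qquad \xi(\theta)=-\sqrt{\frac{\epsilon}{4\sigma^2\beta}}\;N(\theta).$$

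Then $\mathbf E\,\xi\xi^\top\preceq\tau I$ and $\kappa=n\tau$. The published bound (1) assumes $\tau\le1$.

## 4 Noise Inflation

A trajectory $\omega=(\theta,v_0,\dots,v_T)$ determines all the positions in Algorithm 1. Its reversal is $R\omega=(\theta^*,-v_T,\dots,-v_0)$. With $s=2\sqrt{hb}$, define vectors in $\mathbb R^n$ blockwise by

$$x_t=\frac{v_t-v_{t-1}+h\nabla U(\theta_t)}{s},\qquad y_t=\frac{b(v_t+v_{t-1})}{s},\qquad z=x+y,\qquad z'=x-y.$$

Here $z$ and $z'$ are the standardized noises that the full-batch chain needs to traverse $\omega$ forward and backward. Let $\phi_c$ be the $\mathcal N(0,cI)$ density in the dimension of its argument. At stationarity, the full-batch chain proposes $\omega$ with density

$$p(\omega)=\pi(\theta)\,\phi_h(v_0)\left(\tfrac{1+b}{s}\right)^{n}\phi_1(z).$$

For a fixed trajectory, let $\xi_t$ be the value of $\xi(\theta_t)$ for minibatch $t$. These blocks are independent, so the stacked vector $\xi\in\mathbb R^n$ is centered with covariance at most $\tau I$. Line 3 says that $\eta_t/s=z_t-\xi_t$. If we multiply the variance of $\eta_t$ by $c$, the forward and backward densities are therefore multiplied by

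$$\Lambda=\frac{\phi_c(z-\xi)}{\phi_1(z)},\qquad \Lambda'=\frac{\phi_c(z'-\xi)}{\phi_1(z')}.$$

Writing $\alpha=1-1/c$, we have

$$\log\Lambda=-\frac n2\log c+\frac\alpha2\|z\|^2+\frac1c\left(\xi\cdot z-\frac12\|\xi\|^2\right).\tag{3}$$

For $c=1$ the linear term makes $\Lambda$ arbitrarily small on some trajectories. For $c>1$ the quadratic term prevents this.

**Lemma 1.** *The M-H ratio $a=p(R\omega)\Lambda'/(p(\omega)\Lambda)$ satisfies, for $\theta,\theta^*\in\Theta$,*

$$\log a=U(\theta)-U(\theta^*)+\frac\rho c+\alpha\,\frac{\|v_0\|^2-\|v_T\|^2}{2h}.\tag{4}$$

*The chain that accepts with probability $\min(1,a)$ is $\pi$-reversible.*

We compare this chain with the full-batch one through

$$\bar F(\omega)=\min\big(p(\omega),p(R\omega)\big),\qquad w(\omega)=\mathbf E\min(\Lambda,\Lambda'),$$

where the expectation is over minibatches with $\omega$ fixed. We write $\operatorname{osc}f=\sup_\Theta f-\inf_\Theta f$.

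**Lemma 2.** *Let $B=\{\omega:w(\omega)<e^{-\Delta}\}$.*

*(a) If $\int\bar F\mathbf 1_B\,dv_0\cdots dv_T\le p_0\,\pi(\theta)$ for all $\theta$, then $\gamma\ge e^{-\Delta}(\bar\gamma-2p_0)$.*

*(b) If $\int_B\bar F\,d\omega\le p_0$, then $\mathcal E(f)\ge e^{-\Delta}\big(\bar{\mathcal E}(f)-\frac{p_0}2(\operatorname{osc}f)^2\big)$ for all bounded $f$.*

Both lemmas are proved in Appendix A.

## 5 Inflated AMAGOLD

**Algorithm 2** (Inflated AMAGOLD with parameter $c\ge1$). Run Algorithm 1 with $\eta_t\sim\mathcal N(0,4chbI)$ in line 2 and with (4) in line 5.

By Lemma 1, Algorithm 2 is exact for every $c$. From now on $\gamma$ denotes its gap.

**Connection to previous methods.** At $c=1$ we recover AMAGOLD. The rescaling behind (1) is different: it replaces $(h,b)$ by $(hc_0^{1/2},bc_0^{-1/2})$ for some $c_0>1$, and so it changes the coefficient of $\nabla U$ in $x_t$. The published proof holds the corresponding term, called $A_t$ there, fixed under the rescaling. The next example shows that the conclusion itself fails.

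**Illustrating Inflated AMAGOLD.** Take $d=1$, $T=2$, $\Theta=\mathbb R$ and $U(\theta)=\theta^2/2$. For $m\ge2$, let $\tilde U(\theta)=U(\theta)+N\theta$, where $N=1/m$ with probability $1-1/m$ and $N=1/m-1$ otherwise. This corresponds to $m$ data points with one outlier and batch size one. It satisfies (2) with $V=1$.

**Proposition 1.** *In this example, the full-batch chain with $(h,b)=(2,1)$ has $\bar\gamma\ge1/\sqrt2$. AMAGOLD has $\gamma\le2/m$ for every choice of $(h,b)$, and $\gamma=0$ whenever $h\ne2$.*

At $(h,b)=(2,1)$ we have $\tau=1/2$ and $\kappa=1$. So (1) asserts $\gamma\ge e^{-3}\bar\gamma$ for a chain whose gap is zero. In contrast, Theorem 1 below gives $\gamma>0.15$ for all $m$ when $c=3/2$.

### 5.1 Convergence Rate Analysis

Our first bound uses only (2) and puts no condition on the hyperparameters.

**Theorem 1.** *Let $c=1+\sqrt{\tau/n}$. For every target,*

$$\gamma\ge\exp\left(-\frac\kappa2-\sqrt\kappa\right)\bar\gamma .$$

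The proof bounds $w$ on every trajectory. Typical trajectories behave much better, and our main theorem exploits this. To measure the tails of the noise, let

$$q=\sup_\theta\mathbf E\min\big(\|\xi(\theta)\|^2,\|\xi(\theta)\|^4\big).$$

Under (2) we always have $Tq\le\kappa$. We call the noise *sub-Gaussian* if $\mathbf Ee^{u\cdot N(\theta)}\le e^{V^2\|u\|^2/(2d)}$ for all $u$ and $\theta$. In that case we set $q=0$ instead.

**Theorem 2.** *Let $\delta$ satisfy $\max(b,\tau,n^{-1/2})\le\delta\le1/100$, and define*

$$\kappa_*=710\,\delta\kappa,\qquad k=\max\big(1,\kappa_*^{-1/2}\big),\qquad \Delta=\kappa_*+2\sqrt{\kappa_*}+36\,Tq.$$

*(a) For every target, Inflated AMAGOLD with $c=(1-20k\tau)^{-1}$ satisfies*

$$\gamma\ge e^{-\Delta}\big(\bar\gamma-12e^{-\delta^2n}\big).\tag{5}$$

*(b) If $\operatorname{osc}U+d\le\delta n$, then (5) also holds for AMAGOLD itself ($c=1$).*

*(c) For every target and every bounded $f$, AMAGOLD itself satisfies*

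$$\mathcal E(f)\ge e^{-\Delta}\big(\bar{\mathcal E}(f)-5e^{-\delta^2n}(\operatorname{osc}f)^2\big).$$

*Consequently, if $\bar\gamma>0$ and the lazy chain $(I+G)/2$ starts from a law $\mu_0\le M\pi$, then after $j$ steps*

$$\chi^2(\mu_j\,\|\,\pi)\le M\exp\left(-\tfrac12je^{-\Delta}\bar\gamma\right)+5M^2e^{-\delta^2n}/\bar\gamma .$$

Thus the exponent in (1) keeps its form, but $\kappa$ is multiplied by a factor of order

$$\delta\asymp\epsilon\beta+\frac{\epsilon V^2}{\sigma^2\beta d}+\sqrt{\frac{\log(24/\bar\gamma)}{Td}},$$

plus a tail term that vanishes for sub-Gaussian noise. The inflation is small, since $k\tau\le\delta$. The consequence for the length of a trajectory is as follows.

**Corollary 1.** *Fix the target, the noise, $\sigma$ and $\beta$. Let $\epsilon\to0$ and $T\to\infty$ with $\liminf\bar\gamma>0$. The following hold for a suitable $c\to1$, and for $c=1$ if $U$ is bounded on $\Theta$.*

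*(a) Suppose $\sup_\theta\mathbf E\|N(\theta)\|^4<\infty$. If $\epsilon^2T=O(1)$, then $\liminf\gamma/\bar\gamma>0$. If $\epsilon^2T\to0$, then $\liminf\gamma/\bar\gamma\ge1$.*

*(b) Suppose only that $\|N(\theta)\|^2$ is uniformly integrable over $\theta$. If $\epsilon T=O(1)$, then $\liminf\gamma/\bar\gamma\ge1$.*

### 5.2 Inflated AMAGOLD in Practice

**Cost and tuning.** Inflation adds two squared norms to each M-H test. Choosing $c$ requires only an upper bound $V$ on the noise, and a poor choice never introduces bias.

**Finite datasets.** If each possible minibatch has probability at least $p_{\min}$, then (2) gives $\|N\|^2\le V^2/p_{\min}$. So for minibatches drawn from a fixed finite dataset, Corollary 1(a) needs no noise assumption beyond (2).

**Constants.** We have not optimized the constants in Theorem 2. Theorem 1 is numerically stronger at least until $\delta$ falls below about $10^{-3}$.

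## 6 Tightness on Synthetic Problems

We test the bounds on problems that can be analyzed exactly. The first uses Gaussian gradient noise, as do the synthetic experiments of Zhang et al. (2020a).

**Theorem 3.** *Suppose $N(\theta)\sim\mathcal N(0,\frac{V^2}dI)$ for all $\theta$. For every target and every $c\ge1$, both $\gamma$ and the stationary acceptance rate are at most*

$$\left(\frac{1+b}{1+b\sqrt{1+\tau/c}}\right)^{n}.$$

*If $b,\tau\le1$, this is at most $\exp\big(-\epsilon^2TV^2/(24c\sigma^2)\big)$.*

Hence $\gamma\to0$ whenever $\epsilon\to0$ and $\epsilon^2T\to\infty$ with $c$ bounded. The threshold in Corollary 1(a) is therefore optimal. Part (a) of the next result confirms that the full-batch gap can stay bounded below in this regime.

**Proposition 2.** *(a) Let $U(\theta)=\theta^2/2$ and $\Theta=[-1,1]$, and fix $\sigma,\beta$. If $\epsilon\to0$ and $\epsilon T\to\infty$, then $\bar\gamma\to\mathbf P(|Z|\le1)$, where $Z\sim\mathcal N(0,1)$.*

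*(b) Let $T=1$, $\tau\le1$ and $U(\theta)=2\|\theta\|^2/h$. Let $\Theta$ be the closed ball of radius $r_0$ about the origin, and let $\xi$ be uniform on $\{\pm\sqrt\tau\}^d$. For every $c\ge1$,*

$$\lim_{r_0\to0}\gamma/\bar\gamma=c^{-d/2}e^{-\kappa/(2c)}\le e^{-\kappa/2}.$$

By (b), the coefficient $1/2$ in Theorem 1 cannot be lowered. This noise is sub-Gaussian, so taking $b=\tau=\delta$ small and $d$ large also shows that the additive term in (5) cannot be deleted.

## 7 Conclusion

One M-H test can be amortized over order $\epsilon^{-2}$ stochastic gradient steps at a constant cost in the spectral gap, and in general over no more. For arbitrary targets the guarantee requires a change to AMAGOLD, and a slight inflation of its noise suffices. We have not determined the best constants in Theorem 2, or whether the requirement $\delta\ge\tau$ is needed. The skew-reversible variant, which keeps its momentum between tests, is not covered by our analysis.

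# Appendix

## A Proof of Results in Section 4

The map $R$ is a linear involution, so it preserves Lebesgue measure. It sends $(x,y)$ to $(x,-y)$ and reverses the order of the blocks. Given $(\theta,v_0)$, each $z_t$ equals $(1+b)v_t/s$ plus a function of earlier variables, which gives the formula for $p$.

**Proof of Lemma 1.** We have

$$\log a=U(\theta)-U(\theta^*)+\frac{\|v_0\|^2-\|v_T\|^2}{2h}+\frac{\|z-\xi\|^2-\|z'-\xi\|^2}{2c}.$$

The last numerator equals

$$4y\cdot(x-\xi)=\frac1h\sum_t(v_t+v_{t-1})\cdot\big(v_t-v_{t-1}+h\nabla\tilde U_t(\theta_t)\big)=\frac{\|v_T\|^2-\|v_0\|^2}h+2\rho .$$

This proves (4). At stationarity, accepted trajectories have density

$$F(\omega)=\mathbf E\min\big(p(\omega)\Lambda,\;p(R\omega)\Lambda'\big).$$

Reversing both $\omega$ and the order of the i.i.d. minibatches swaps $\Lambda$ and $\Lambda'$. Hence $F$ and $w$ are $R$-invariant. Invariance of $F$ gives detailed balance. ∎

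**Proof of Lemma 2.** We have $\mathcal E(f)=\frac12\int(f(\theta)-f(\theta^*))^2F\,d\omega$, and likewise for $\bar{\mathcal E}$ with $\bar F$. Since $F\ge w\bar F$,

$$\mathcal E(f)\ge e^{-\Delta}\left(\bar{\mathcal E}(f)-\frac12\int_B(f(\theta)-f(\theta^*))^2\bar F\,d\omega\right).$$

This gives (b). For (a), take $f$ centered. Both $B$ and $\bar F$ are $R$-invariant, so the subtracted term is at most

$$\int_B\big(f(\theta)^2+f(\theta^*)^2\big)\bar F\,d\omega=2\int_Bf(\theta)^2\bar F\,d\omega\le2p_0\mathrm{Var}_\pi f.\qquad∎$$

## B Proof of Theorem 1

Fix $\omega$. Let $X=\frac\alpha2\|z\|^2+\xi\cdot z/c$, and define $X'$ in the same way from $z'$. By (3), Jensen's inequality and $\mathbf E\|\xi\|^2\le\kappa$,

$$\log w\ge-\frac n2\log c-\frac\kappa2+\mathbf E\min(X,X').$$

Put $P=\|z\|+\|z'\|$ and $Q=\|z\|-\|z'\|$. The vector $\xi$ is centered and $\|z-z'\|\le P$. The Cauchy–Schwarz and AM–GM inequalities therefore give

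$$\mathbf E|X-X'|\le\sqrt{\frac{\alpha^2P^2Q^2}4+\frac{\tau P^2}{c^2}}=\frac\alpha2P\sqrt{Q^2+\frac{4\tau}{\alpha^2c^2}}\le\frac\alpha4(P^2+Q^2)+\frac\tau{\alpha c^2}.$$

Also $\mathbf E(X+X')=\frac\alpha4(P^2+Q^2)$. Since $2\min(X,X')=X+X'-|X-X'|$ and $\alpha c^2\ge c-1$, we obtain

$$\log w\ge-\frac{n(c-1)}2-\frac\kappa2-\frac\tau{2(c-1)}=-\frac\kappa2-\sqrt\kappa .$$

Lemma 2(a) now applies with $B$ empty. ∎

## C Proof of Theorem 2

We use two published facts about a standard Gaussian vector $Z$.

*Maurey–Pisier inequality* (Pisier, 1986, Theorem 2.2, applied to the exponential function). If $f$ is locally Lipschitz and $f(Z)$ is integrable, then

$$\mathbf Ee^{f(Z)-\mathbf Ef(Z)}\le\mathbf Ee^{\frac{\pi^2}8\|\nabla f(Z)\|^2}.$$

*Chi-square tails* (Laurent and Massart, 2000, Lemma 1). In dimension $n$, each of the events $\|Z\|^2\le n-2\sqrt{nL}$ and $\|Z\|^2\ge n+2\sqrt{nL}+2L$ has probability at most $e^{-L}$.

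Throughout, $L=\delta^2n$ and $\alpha\in\{0,20k\tau\}$. If $k=1$, then $k\tau\le\delta$ by hypothesis. Otherwise $k\tau\le\sqrt{\tau/(\delta n)}\le n^{-1/2}\le\delta$. So in all cases $\alpha\le20\delta\le1/5$.

### C.1 One Step

Fix a position. In this subsection $\xi\in\mathbb R^d$ is the noise at that position, $\mathbf E$ averages over one minibatch, and $\mathbf E_Z$ averages over $Z\sim\mathcal N(0,I_d)$. Put

$$\ell(z)=\frac1c\left(\xi\cdot z-\frac12\|\xi\|^2\right),\qquad\text{so that}\qquad \mathbf E_Ze^{\ell(Z)}=e^{-\alpha\|\xi\|^2/(2c)}\le1.\tag{6}$$

We reweight the minibatch distribution before applying Jensen's inequality. Let $g$ be a probability density with respect to that distribution. In the sub-Gaussian case, call $g$ *admissible* if it is bounded. In the general case, call it admissible if $g\le2$. Define

$$\psi(z)=\sup_{g\text{ admissible}}\mathbf E\big[g\,(\ell(z)-\log g)\big].$$

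This is a supremum of affine functions, and it is finite because $\ell(z)\le\|z\|^2/2$. So $\psi$ is convex and locally Lipschitz.

In the sub-Gaussian case, the Gibbs variational formula gives $\psi(z)=\log\mathbf Ee^{\ell(z)}$, attained at $g_z=e^{\ell(z)-\psi(z)}$.

In the general case, the supremum is attained at $g_z=\min(2,e^{\ell(z)-\lambda_z})$, where $\lambda_z$ is the unique constant with $\mathbf Eg_z=1$. To see this, note that by concavity the objective at $g$ exceeds the objective at $g_z$ by at most $\mathbf E[(g-g_z)(\ell(z)-\lambda_z-\log g_z)]$. The second factor vanishes unless $g_z=2$. There it is nonnegative, while the first factor is nonpositive.

In both cases $g_z$ is positive and jointly measurable in $z$, the position and the minibatch.

**Lemma 3.** *For all $z,u\in\mathbb R^d$:*

*(i) The vector $\mathbf E[g_z\xi]/c$ is a subgradient of $\psi$ at $z$, with squared norm at most $9\tau^2(\|z\|^2+d)$.*

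*(ii) If $|\lambda|\tau\le1/10$, then $\log\mathbf E_Ze^{\lambda(\psi(Z+u)-\mathbf E_Z\psi(Z+u))}\le\lambda^2\tau^2(60d+24\|u\|^2)$.*

*(iii) $\mathbf E_Z\psi(Z+u)\le\frac34\tau\|u\|^2$.*

*(iv) $\mathbf E_Z\psi(Z)\ge-70\delta\tau d-18q$.*

**Proof.** For $|\varphi|\le1$, the series $(1+\varphi)\log(1+\varphi)=\varphi+\sum_{j\ge2}\frac{(-\varphi)^j}{j(j-1)}$ gives

$$\frac{\varphi^2}3\le(1+\varphi)\log(1+\varphi)-\varphi\le\frac{\varphi^2}2-\frac{\varphi^3}6+\frac{\varphi^4}3.\tag{7}$$

We first show that every admissible $g$ satisfies

$$\|\mathbf E[g\xi]\|^2\le3\tau\,\mathbf E[g\log g].\tag{8}$$

In the general case, Cauchy–Schwarz in each direction gives $\|\mathbf E[(g-1)\xi]\|^2\le\tau\mathbf E(g-1)^2$, and (7) applies. In the sub-Gaussian case, the Gibbs formula gives $u\cdot\mathbf E[g\xi]\le\mathbf E[g\log g]+\tau\|u\|^2/2$, and we take $u=\mathbf E[g\xi]/\tau$.

(i) Let $\bar\xi=\mathbf E[g_z\xi]$. The affine function that attains the supremum at $z$ has slope $\bar\xi/c$, so this is a subgradient. Comparing $g_z$ with $g=1$ gives $\mathbf E[g_z\log g_z]\le\|\bar\xi\|\|z\|+\tau d/2$. By (8),

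$$\|\bar\xi\|^2\le3\tau\|\bar\xi\|\|z\|+\tfrac32\tau^2d\le\tfrac12\|\bar\xi\|^2+\tfrac92\tau^2\|z\|^2+\tfrac32\tau^2d.$$

Rearranging proves (i).

(ii) By (i), the Maurey–Pisier inequality and $9\pi^2/8<12$, the expectation is at most

$$\mathbf E_Z\exp\big(12\lambda^2\tau^2(2\|Z\|^2+2\|u\|^2+d)\big).$$

Now use $\mathbf E_Ze^{t\|Z\|^2}=(1-2t)^{-d/2}\le e^{2td}$ with $t=24\lambda^2\tau^2\le1/4$.

(iii) We have $\ell(Z+u)=\ell(Z)+\xi\cdot u/c$. In the sub-Gaussian case, Jensen's inequality and (6) give $\mathbf E_Z\psi(Z+u)\le\log\mathbf Ee^{\xi\cdot u/c}\le\tau\|u\|^2/2$.

In the general case, $\bar g=\mathbf E_Zg_{Z+u}$ is admissible. For each minibatch, Jensen's inequality under the weight $g_{Z+u}/\bar g$, together with (6), gives

$$\mathbf E_Z\big[g_{Z+u}(\ell(Z)-\log g_{Z+u})\big]\le-\bar g\log\bar g.$$

Hence, by (8),

$$\mathbf E_Z\psi(Z+u)\le\|\mathbf E[\bar g\xi]\|\,\|u\|-\frac{\|\mathbf E[\bar g\xi]\|^2}{3\tau}\le\frac34\tau\|u\|^2.$$

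(iv) In the sub-Gaussian case, apply (ii) with $\lambda=1$, then (6) and Jensen's inequality:

$$\mathbf E_Z\psi(Z)\ge\log\mathbf E_Ze^{\psi(Z)}-60\tau^2d\ge-\tfrac12\alpha\tau d-60\tau^2d\ge-70\delta\tau d.$$

In the general case, let $Y=\xi\cdot Z/c$, let $\hat Y$ be $Y$ clipped to $[-\frac12,\frac12]$, and let $\varphi=\hat Y-\mathbf E\hat Y$. Then $1+\varphi$ is admissible and $\varphi$ is odd in $Z$. Use it in the definition of $\psi$ and apply (7). Odd terms average to zero, so

$$\begin{aligned}\mathbf E_Z\psi(Z)&\ge\mathbf E_Z\mathbf E\left[\varphi Y-\frac{\|\xi\|^2}{2c}-\frac{\varphi^2}2-\frac{\varphi^4}3\right]\\&=-\frac{\alpha}{2c}\mathbf E\|\xi\|^2-\mathbf E_Z\mathbf E\left[\frac{(Y-\varphi)^2}2+\frac{\varphi^4}3\right].\end{aligned}$$

Since $\mathbf EY=0$, we have $\mathbf E(Y-\varphi)^2\le\mathbf E(Y-\hat Y)^2$. Also $\mathbf E\varphi^4\le16\,\mathbf E\hat Y^4$. Both $(Y-\hat Y)^2$ and $\hat Y^4$ are at most $\min(Y^2,Y^4)$, whose expectation under $\mathbf E_Z\mathbf E$ is at most $3q$. The display is therefore at least $-10\delta\tau d-18q$. ∎

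### C.2 Typical Trajectories

Fix $\theta$ and draw $\omega$ from the full-batch proposal. Each $z_t$ is then standard Gaussian and independent of the past $(v_0,z_1,\dots,z_{t-1})$. With $b_1=b/(1+b)\le\delta$, line 3 gives

$$y_t=u_t+b_1z_t,\qquad u_t=\frac{b_1}s\big(2v_{t-1}-h\nabla U(\theta_t)\big).$$

Let $\ell_t$ and $\psi_t$ be the functions of Section C.1 at position $\theta_t$. For $\zeta\in\mathbb R^n$, write $\Psi(\zeta)=\sum_t\psi_t(\zeta_t)$, with the positions held fixed. Both $u_t$ and $\psi_t$ are determined by the past.

**Lemma 4.** *For every $\theta$, with probability at least $1-5e^{-L}$, all of the following hold:*

$$(1-2\delta)n\le\|z\|^2\le2n,\qquad z\cdot u\le\tfrac12\|u\|^2+L,$$

$$\Psi(z)\ge-131\delta\kappa-18Tq,\qquad \Psi(z+2ku)\le4k^2\tau\|u\|^2+61\delta\kappa.$$

**Proof.** We show that each of the five inequalities fails with probability at most $e^{-L}$. For the first two, this follows from the chi-square tails. For the third, successive conditioning shows that $e^{z\cdot u-\|u\|^2/2}$ has mean one, and Markov's inequality applies.

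For the last two, take $\lambda=\delta/\tau$. By Lemma 3(ii)–(iv) and $\frac34+24\delta\le1$, each of

$$\exp\big(-\lambda[\psi_t(z_t)+70\delta\tau d+18q]\big),\qquad\exp\big(\lambda[\psi_t(z_t+2ku_t)-4k^2\tau\|u_t\|^2]\big)$$

has conditional mean at most $e^{60\delta^2d}$ given the past. The product of either over $t$ thus has mean at most $e^{60L}$. Apply Markov's inequality at level $e^{61L}$, and note that $61L/\lambda=61\delta\kappa$. ∎

Call $\omega$ *typical* if it satisfies these five inequalities. Define

$$S=\tfrac14\big(\|z'\|^2-\|z\|^2\big)=\|y\|^2-z\cdot y.$$

A typical trajectory may have arbitrarily large momentum. The next proof shows that the resulting loss is at most a multiple of $S$, which inflation cancels.

**Lemma 5.** *Let $\omega$ be typical. If $\alpha=20k\tau$, or if $\alpha=0$ and $S\le\delta n$, then $w(\omega)\ge e^{-\Delta}$.*

**Proof.** *Step 1: reweighting.* By (3), $\log\Lambda=\Gamma+\sum_t\ell_t(z_t)$ and $\log(\Lambda/\Lambda')=X$, where

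$$\Gamma=\frac n2\log(1-\alpha)+\frac\alpha2\|z\|^2,\qquad X=\frac2c\,\xi\cdot y-2\alpha S.$$

Let $\nu$ be the law under which the minibatches are independent and the $t$-th has density $g_{z_t}$. Write $X_+=\max(X,0)$. Changing measure to $\nu$ in $w=\mathbf E[\Lambda e^{-X_+}]$ and applying Jensen's inequality gives

$$\log w\ge\Gamma+\Psi(z)-\mathbf E_\nu X_+.\tag{9}$$

Since $\log(1-\alpha)\ge-\alpha-\alpha^2$, typicality gives $\Gamma\ge-\alpha n(\alpha/2+\delta)\ge-11\alpha\delta n$.

*Step 2: the noise in the M-H test.* We claim that

$$\mathbf E_\nu X_+\le\frac1k+D_+,\qquad D=\frac{\Psi(z+2ky)-\Psi(z)}k+8k\tau\|y\|^2-2\alpha S.\tag{10}$$

In the sub-Gaussian case, $\log\mathbf E_\nu e^{kX}=\Psi(z+2ky)-\Psi(z)-2k\alpha S\le kD$. So $\mathbf E_\nu X_+\le\frac1k\log(1+e^{kD})$, which implies (10).

In the general case, the subgradient property in Lemma 3(i) gives

$$\mathbf E_\nu X\le\frac{\Psi(z+2ky)-\Psi(z)}k-2\alpha S.$$

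Independence and $g_{z_t}\le2$ give $\mathrm{Var}_\nu X\le8\tau\|y\|^2$. If $y=0$, then $X=0$. Otherwise put $t_0=8k\tau\|y\|^2>0$. Then

$$X_+\le D_++(X-\mathbf E_\nu X-t_0)_+\le D_++\frac{(X-\mathbf E_\nu X)^2}{4t_0},$$

and taking expectations proves (10).

*Step 3: bounding $D$.* Recall that $y=u+b_1z$. Using the subgradient of $\Psi$ at $z+2ky$ from Lemma 3(i),

$$\begin{aligned}\Psi(z+2ky)-\Psi(z+2ku)&\le6k\delta\tau\|z\|\big((1+2k\delta)\|z\|+2k\|u\|+\sqrt n\big)\\&\le6k^2\delta\tau\big(\|u\|^2+7n\big).\end{aligned}$$

The second line uses $\|z\|^2\le2n$, $k\ge1$ and $2\|u\|\|z\|\le\|u\|^2+\|z\|^2$. By typicality it follows that

$$\Psi(z+2ky)\le5k^2\tau\|u\|^2+103k^2\delta\kappa.$$

Next, $\|y\|^2\le\frac32\|u\|^2+6\delta^2n$, so $8k\tau\|y\|^2\le12k\tau\|u\|^2+k\delta\kappa$. Together with the lower bound on $\Psi(z)$, these give

$$D\le20k\tau\|u\|^2+235k\delta\kappa+18Tq-2\alpha S.$$

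Finally,

$$S=\|u\|^2-(1-2b_1)\,z\cdot u-b_1(1-b_1)\|z\|^2\ge\tfrac12\|u\|^2-3\delta n.$$

Substituting $\|u\|^2\le2S+6\delta n$ yields

$$D\le(40k\tau-2\alpha)S+355k\delta\kappa+18Tq.\tag{11}$$

*Step 4: conclusion.* If $\alpha=20k\tau$, the first term of (11) vanishes and $-\Gamma\le220k\delta\kappa$. If $\alpha=0$ and $S\le\delta n$, that term is at most $40k\delta\kappa$ and $\Gamma=0$. In both cases (9)–(11) give

$$-\log w\le(220+131+355)k\delta\kappa+\frac1k+36Tq\le k\kappa_*+\frac1k+36Tq\le\Delta.\qquad∎$$

### C.3 From Trajectories to the Gap

**Part (a).** By Lemma 5, the set $B$ contains no typical trajectory. Since $\bar F\le p$, Lemma 4 lets us apply Lemma 2(a) with $p_0=5e^{-L}$.

**Part (b).** Now $B$ may also contain trajectories with $S>\delta n$. We have

$$\bar F(\omega)\le\sqrt{p(\omega)p(R\omega)}\le p(\omega)\exp\left(\frac{\operatorname{osc}U}2+\frac{\|v_0\|^2}{4h}-S\right).$$

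The mean of $e^{\|v_0\|^2/(4h)}$ is $2^{d/2}\le e^{d/2}$. Hence

$$\int\bar F\,\mathbf 1_{S>\delta n}\,dv_0\cdots dv_T\le e^{(\operatorname{osc}U+d)/2-\delta n}\,\pi(\theta)\le e^{-L}\pi(\theta).$$

Lemma 2(a) applies with $p_0=6e^{-L}$.

**Part (c).** Reversal preserves $B$ and $\bar F$ and changes the sign of $S$. By Lemmas 4 and 5,

$$\int_B\bar F\,d\omega\le2\int_{B\cap\{S\le0\}}\bar F\,d\omega\le10e^{-L}.$$

Lemma 2(b) gives the first claim.

For the second, let $f_j=d\mu_j/d\pi$. Then $f_{j+1}=\frac12(I+G)f_j$ and $0\le f_j\le M$. The operator $\frac12(I+G)$ has spectrum in $[0,1]$, so

$$\mathrm{Var}_\pi f_{j+1}\le\mathrm{Var}_\pi f_j-\tfrac12\mathcal E(f_j)\le\left(1-\tfrac12e^{-\Delta}\bar\gamma\right)\mathrm{Var}_\pi f_j+\tfrac52e^{-\Delta}M^2e^{-L}.$$

Iterate from $\mathrm{Var}_\pi f_0\le M$. ∎

### C.4 Proof of Corollary 1

For a constant $L_0\ge1$, take $\delta=\max(b,\tau,\sqrt{L_0/n})$. Then $\delta\to0$ and $\delta n\to\infty$. So Theorem 2(a) eventually applies, and so does Theorem 2(b) if $U$ is bounded on $\Theta$. Moreover,

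$$e^{-\delta^2n}\le e^{-L_0},\qquad\delta\kappa=O\big(\epsilon^2T+\sqrt{L_0\epsilon^2T}\big).$$

A bounded fourth moment gives $q=O(\epsilon^2)$, and uniform integrability gives $q=o(\epsilon)$.

For the first claim, fix $L_0$ with $12e^{-L_0}<\liminf\bar\gamma$. Then $\Delta=O(1)$. For the other two, let $L_0\to\infty$ slowly enough that $L_0/n\to0$ and $L_0\epsilon^2T\to0$. Then $\Delta\to0$. ∎

## D Proofs of the Upper Bounds

Let $A(\theta)$ be the probability of accepting from $\theta$. For a set $E$ we have $\mathcal E(\mathbf 1_E)\le\int_EA\,d\pi$ and $\mathrm{Var}_\pi\mathbf 1_E=\pi(E)(1-\pi(E))$. Since $\pi$ has no atoms, we may take $E$ arbitrarily small inside a sublevel set of $A$. This gives

$$\gamma\le\operatorname*{ess\,inf}_\theta A(\theta)\le\int F\,d\omega.\tag{12}$$

For $U(\theta)=\theta^2/2$ and $c=1$, sum the identity

$$U(\theta_t-v_{t-1}/2)-U(\theta_t+v_t/2)+\tfrac12\theta_t(v_{t-1}+v_t)=\tfrac18(v_{t-1}^2-v_t^2)$$

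over $t$. With $N_t$ the gradient noise at step $t$, we obtain

$$\log a=\frac{v_0^2-v_T^2}8+\frac12\sum_tN_t(v_{t-1}+v_t).\tag{13}$$

**Proof of Proposition 1.** For the full-batch chain with $(h,b)=(2,1)$, line 3 reads $v_t=-\theta_t+\eta_t/2$ with $\eta_t\sim\mathcal N(0,8)$. Thus $\theta^*=(\eta_1+\eta_2)/4\sim\pi$ and $v_2=(\eta_2-\eta_1)/2\sim\mathcal N(0,4)$. These are independent of each other and of $(\theta,v_0)$. By (13), the chain redraws its state from $\pi$ with a constant probability and otherwise stays put. That probability is

$$\bar\gamma=\mathbf E\min\big(1,e^{(v_0^2-v_2^2)/8}\big)\ge\mathbf Ee^{-v_2^2/8}=1/\sqrt2.$$

Now run AMAGOLD with any $(h,b)$. Fix its random inputs and let $\theta\to+\infty$. Line 3 gives

$$v_1=-\frac h{1+b}\,\theta+O(1),\qquad v_2=-\frac{h(2-h)}{(1+b)^2}\,\theta+O(1).$$

If $h\ne2$, then (13) tends to $-\infty$, so $A(\theta)\to0$ by dominated convergence. If $h=2$, then (13) still tends to $-\infty$ on the event $N_1=N_2=1/m$, so $\limsup A(\theta)\le2/m$. Both claims follow from (12). ∎

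**Proof of Theorem 3.** Let $\lambda=\sqrt{1+\tau/c}$. For fixed $\omega$ we have $\xi\sim\mathcal N(0,\tau I_n)$, so

$$\mathbf E\sqrt{\phi_c(z-\xi)\phi_c(z'-\xi)}=\phi_{c+\tau}(x)\,e^{-\|y\|^2/(2c)}=\sqrt{\phi_{c+\tau}(x+\lambda y)\,\phi_{c+\tau}(x-\lambda y)}.$$

The function

$$\tilde p(\omega)=\pi(\theta)\,\phi_h(v_0)\left(\tfrac{1+\lambda b}s\right)^n\phi_{c+\tau}(x+\lambda y)$$

is a probability density, by the same change of variables as for $p$. Bounding the minimum in $F$ by the geometric mean and applying Cauchy–Schwarz,

$$\int F\,d\omega\le\left(\frac{1+b}{1+\lambda b}\right)^n\int\sqrt{\tilde p(\omega)\tilde p(R\omega)}\,d\omega\le\left(\frac{1+b}{1+\lambda b}\right)^n.$$

The left side is the stationary acceptance rate, and by (12) it bounds $\gamma$.

If $b,\tau\le1$, then $\lambda-1\ge(\sqrt2-1)\tau/c$ and $1+\lambda b\le1+\sqrt2$. Hence $\frac{1+b}{1+\lambda b}\le1-\frac{b\tau}{6c}$. Finally, $nb\tau=\epsilon^2TV^2/(4\sigma^2)$. ∎

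**Proof of Proposition 2.** (a) In the coordinates $(\theta,r)$, the full-batch proposal iterates a linear map $K$ with additive Gaussian noise $T$ times, where

$$K=I+\epsilon\begin{pmatrix}0&\sigma^{-2}\\-1&-2\beta\end{pmatrix}+O(\epsilon^2).$$

The displayed matrix has eigenvalues with negative real parts. So $\|K\|\le1-c_1\epsilon$ in a suitable norm, for some $c_1>0$ and all small $\epsilon$. Hence the power $K^T$ tends to zero.

Apply (13) to a single full-batch step on $\mathbb R$. It says that $p(\omega)e^{v_0^2/8}$ is $R$-invariant. For $h<4$, each step therefore preserves the centered Gaussian law of $(\theta,r)$ with covariance $\Sigma=\mathrm{diag}\big(1,\sigma^2/(1-h/4)\big)$. So the noise accumulated over $T$ steps has covariance $\Sigma-K^T\Sigma(K^T)^\top$.

It follows that the proposed $(\theta^*,r^*)$ converges in total variation to $\mathcal N(0,\mathrm{diag}(1,\sigma^2))$, uniformly over $\theta\in\Theta$. Likewise $\log a=\epsilon^2(r^2-r^{*2})/(8\sigma^4)\to0$ in probability, uniformly in $\theta$. The kernel thus converges, uniformly in total variation, to the kernel that redraws from $\pi$ with probability $\mathbf P(|Z|\le1)$. Both kernels are reversible, so their difference tends to zero in operator norm on $L^\infty(\pi)$ and on $L^1(\pi)$. By interpolation it does so on $L^2(\pi)$, and the gaps converge.

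(b) Substituting $v_0=2(\theta_1-\theta)$, $v_1=2(\theta^*-\theta_1)$ and $h\nabla U(\theta_1)=4\theta_1$ gives

$$x=2(\theta+\theta^*)/s,\qquad y=2b(\theta^*-\theta)/s.$$

So $z,z'\to0$ as $r_0\to0$, uniformly over trajectories with both ends in $\Theta$. Since $\|\xi\|^2=\kappa$, both $\Lambda$ and $\Lambda'$ converge uniformly to $c^{-d/2}e^{-\kappa/(2c)}$, and hence so does $F/\bar F$.

By compactness, the full-batch density of accepted moves is bounded below on $\Theta\times\Theta$, so $\bar\gamma>0$. Thus $\gamma/\bar\gamma$ has the same limit. That limit is at most $e^{-\kappa/2}$ because $d\log c\ge d(1-1/c)\ge\kappa(1-1/c)$. ∎
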